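# The Price of Logarithmic Regret in Ranking for Limited-Attention Users

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform whose payoffs conflict with its users' preferences can still steer them, because each user inspects only a prefix of the ranked list. Agarwal, Niazadeh and Patil showed that this yields $O(\log T)$ regret when item payoffs are i.i.d., however the hidden prefix lengths (attention windows) are chosen. Their model requires a user's window to carry no information about that user's payoffs. We determine the cost of protection against a failure of this assumption.

We first show that no best-of-both-worlds algorithm exists. An algorithm with regret $B=o(\sqrt T)$ on one fixed payoff distribution has regret $\Omega(T/B)$ on some population of i.i.d. users whose windows and payoffs are correlated. Two items and a known window distribution suffice.

We then give a polynomial-time algorithm that matches this bound, even against adaptive adversaries. For a fixed number $n$ of items, the best worst-case regret compatible with logarithmic regret is therefore $\Theta(T/\log T)$, although $O(\sqrt T)$ is achievable on its own. Against adaptive adversaries we also show that the trade-off scales as $n^2$, up to logarithmic factors. Finally, the conflict is caused by the windows being hidden. If each window is revealed after its round, one algorithm attains both $O(\log T)$ and $O(\sqrt T)$.

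## 1 Introduction

Health and education platforms often value an item very differently from the user who selects it. Agarwal, Niazadeh and Patil [2024], henceforth ANP, observed that position bias gives such a platform a substitute for control. A user picks her favorite among the first few items on the list, so the ranking influences her choice even though the platform never learns how far she looked. ANP show that this is enough to recover the classical bandit rates.

Their guarantees treat a user's attention as unrelated to the benefit she draws from an item. That is a strong assumption in the motivating applications. A student who reads the whole catalog may also be more likely to finish a hard course. The observed payoff of an item then depends on which users were steered to it, and hence on the ranking.

The usual remedy for a doubtful stochastic assumption is a best-of-both-worlds algorithm, which has logarithmic regret when the assumption holds and square-root regret otherwise. This suggests the following question.

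> *Can a platform keep logarithmic regret for limited-attention users and still learn at a square-root rate when attention and payoffs are dependent? If not, what is the best trade-off?*

We show that it cannot, and we characterize the trade-off.

**Model.** There are $n$ items and $T$ users with a common, known preference order. The platform observes each user's selection and its payoff, but not her window. ANP study two settings:

1. i.i.d. payoffs and adversarial windows, where they obtain regret $O(H(\mu)\log(nT))$, with $H(\mu)$ a sum of inverse gaps between mean payoffs;
2. payoffs fixed in advance and i.i.d. windows from a known distribution, where they obtain regret $O(\sqrt{nT})$.

We call environments of the first kind *stochastic*. We compare them with *correlated* environments, in which the pairs (window, payoff vector) are i.i.d. with an arbitrary joint law. We also consider *adversarial* environments, in which both are chosen adaptively.

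**Main Technical Results.**

(a) Regret $B=o(\sqrt T)$ on one payoff distribution with a constant gap forces regret $\Omega(T/B)$ in a correlated environment (Theorem 3.1). In particular, every algorithm with ANP's logarithmic guarantee has regret $\Omega(T/\log T)$ there. The hard environment has i.i.d. payoffs and i.i.d. windows of known law, and only their independence fails. A variant gives one environment that defeats all anytime logarithmic-regret algorithms at all large horizons (Theorem 3.2).

(b) Any algorithm for stochastic environments can be given adversarial regret at most $R$, for $n\sqrt T\log n\lesssim R\le T$. Its stochastic regret grows by a factor of 3 plus $O(n^2\log^2(n)\,T/R)$ (Theorem 4.1). For fixed $n$ this matches (a) up to constants.

(c) The factor $n^2$ is necessary against adaptive adversaries (Theorem 4.4). This also limits ANP's second result: regret $O(\sqrt{nT})$ in setting 2 forces adversarial regret $\Omega(\min\{T,n^{3/2}\sqrt T\})$.

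(d) If windows are revealed after each round, stochastic regret $O(nH(\mu)\log T+n^{3/2})$ and adversarial regret $O(n\sqrt T)$ are achievable together (Theorem 5.1).

**High-level Overview of Techniques.** Suppose that the ranking matters only for an $\varepsilon$ fraction of users. Trying an apparently worse ranking then costs order $\varepsilon$ per round. If these users could be recognized, the trial would yield order $\varepsilon$ information. But whenever they select the same item as everyone else, their payoffs are mixed with those of the majority, and the information drops to order $\varepsilon^2$. ANP's guarantee is uniform over windows, so it caps the cost of such trials at $O(\log T)$ for every $\varepsilon$. At $\varepsilon\approx1/\log T$ this budget cannot detect a correlation.

For the upper bound, we occasionally let a robust challenger play in place of the given algorithm. A standard high-confidence test between the two would lose a factor $\log T$, which would turn $T/\log T$ into a trivial bound. We instead let the challenger's rate move both up and down, so that false alarms are cheap and Chebyshev's inequality suffices. The challenger uses the fact that a selection confines the window to an interval. Weighting intervals by their lengths gives the right dependence on $n$.

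For (c), we hide a sign in each of $\Omega(n^2)$ combinations of a window and a pair of items. The payoffs favor these signs, yet on average over the signs the observations have exactly their stochastic law.

### 1.1 Further Related Work

*Best of both worlds.* Simultaneous guarantees are known for multi-armed bandits [Bubeck and Slivkins, 2012; Zimmert and Seldin, 2021] and for linear and contextual bandits [Dann et al., 2023]. Applied to rankings, these bounds depend on gaps between rankings, which rare windows make arbitrarily small. ANP's bound depends only on gaps between items. Auer and Chiang [2016] show that $O(\log T)$ stochastic regret rules out $\widetilde O(\sqrt T)$ expected regret against adaptive adversaries, with the best arm chosen inside the expectation. Our obstruction holds for pseudo-regret in i.i.d. environments, and for all stochastic rates below $\sqrt T$.

*Regret frontiers and causal bandits.* The closest work is that of Bilodeau et al. [2022] and Liu et al. [2024]. They study adaptation to whether an observed post-action variable separates the action from the reward. The selected item plays that role here. Liu et al. show that the optimal product of the two worst-case regrets is $\widetilde\Theta(kT)$ for $k$ actions, in i.i.d. environments and with both rates at least $\sqrt T$. Our frontier extends down to logarithmic regret at a fixed payoff gap.

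The change of measure in Theorem 3.1 is that of Lattimore [2015]. What is new is the construction that makes it apply at a constant gap. Theorem 4.4 borrows from Marinov and Zimmert [2021] the idea of withdrawing a signal once it has been explored, and implements it with the belief splitting of Aumann and Maschler [1995].

*Algorithmic ingredients.* Changing a mixing rate in phases appears in Even-Dar et al. [2008], and importance-weighted combination of bandit algorithms in Agarwal et al. [2017]. Our challenger uses a reweighted form of the least-squares estimator of Dani et al. [2007]. Rankings can be encoded as paths in a graph with $O(n^2)$ edges and at most $4^n$ paths. General path-learning bounds [Maiti et al., 2025] then give $\widetilde O(n^{3/2}\sqrt T)$, which would put $n^3$ in place of $n^2$ in (b). Result (d) adapts the self-bounding analysis of Zimmert and Seldin [2021] to ANP's polytope.

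## 2 Preliminaries

Label the $n\ge2$ items in increasing order of user utility. Shown a permutation $\pi$, a user with window $w$ selects $f_\pi(w)=\max_{a\le w}\pi(a)$. The maps $f_\pi$ are exactly the members of
$$\mathcal F=\{f:[n]\to[n]\ :\ f\text{ is nondecreasing and }f(w)\ge w\text{ for all }w\}.$$
To realize $f\in\mathcal F$, fill the positions in order, placing $f(w)$ at position $w$ if it is unused and the smallest unused item otherwise (ANP, Theorem 4.1). We call members of $\mathcal F$ *rules* and let the platform choose rules directly.

In round $t$ the platform chooses $f^t\in\mathcal F$. Simultaneously, the environment draws $(w^t,r^t)\in[n]\times[0,1]^n$ from a law that may depend on all earlier rounds and on private randomness. The platform observes $y^t=f^t(w^t)$ and $r^t_{y^t}$. Its (pseudo-)regret is
$$\max_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\big(r^t_{f(w^t)}-r^t_{y^t}\big).$$

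For an algorithm $\mathcal A$, we take the supremum of this quantity over three classes of environments:

- $\mathrm{Sto}_T(\mathcal A,\nu)$, over those in which $r^t$ has the product law $\nu$, independently of $w^t$ and the past;
- $\mathrm{Cor}_T(\mathcal A)$, over those in which the pairs $(w^t,r^t)$ are i.i.d.;
- $\mathrm{Adv}_T(\mathcal A)$, over all environments.

Let $\mu$ be the mean of $\nu$, and let $f^*(w)$ be the largest maximizer of $\mu_i$ over $i\ge w$. Then $f^*\in\mathcal F$, and in a stochastic environment it is optimal for every window. Let $\Delta_j$ be the smallest positive value of $\mu_{f^*(w)}-\mu_j$ over $w\le j$, or $\infty$ if there is none. Put $H(\mu)=\sum_j1/\Delta_j$. For distinct means this is the coefficient in ANP's Theorem 3.2. Logarithms are natural.

**Remark.** We fix the utilities because, with adversarial payoffs, the best map from changing utilities to permutations is too strong a benchmark. Take $w^t=1$ and $T\le n!$ distinct utility orders. In each round let one uniformly random item pay 1 and the others 0. Every algorithm then has regret $(1-1/n)T$. The extension in Section 4.3 of ANP should thus be read as competing with fixed permutations of utility *ranks*.

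## 3 Correlated Payoffs and Stochastic Windows

### 3.1 The Lower Bound

In this section $\nu$ is any product of Bernoulli laws with $\mu_{n-1},\mu_n\in[1/3,2/3]$ and $\Delta:=|\mu_n-\mu_{n-1}|>0$.

**Theorem 3.1.** *If $\mathrm{Sto}_T(\mathcal A,\nu)\le B$, where $B>0$, then*
$$\mathrm{Cor}_T(\mathcal A)\ \ge\ \min\Big\{\frac{3\Delta T}{16},\ \frac{T}{576B}\Big\}-B.$$
*This remains true if the hypothesis is required only for i.i.d. windows and $\mathcal A$ is told their distribution.*

The hard environment depends on $B$. For algorithms that do not know the horizon, this dependence can be removed.

**Theorem 3.2.** *There is an environment with independent rounds, depending only on $\nu$, with the following property. Every algorithm that does not use the horizon and satisfies $\mathrm{Sto}_T(\mathcal A,\nu)=O(\log T)$ has regret $\Omega(T/\log^2T)$ in it.*

### 3.2 The Construction

Fix $\varepsilon\in(0,1/4]$ and put $g=\varepsilon\Delta$. The window is $n-1$ (*short*) with probability $\varepsilon$ and $n$ (*long*) otherwise. A user with a long window always selects item $n$. A rule *pools* if $f(n-1)=n$ and *separates* if $f(n-1)=n-1$.

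In environment $E_0$, payoffs have law $\nu$ independently of the window. Environment $E_1$ differs only in the payoff of item $n$, which is Bernoulli with mean $a$ given a short window and mean $b$ given a long one. We designate one kind of rule as a *test*.

| Case | $a$ | $b$ | Tests |
|---|---|---|---|
| $\mu_n>\mu_{n-1}$ | $\mu_n-2\Delta$ | $\mu_n+2g/(1-\varepsilon)$ | separating rules |
| $\mu_n<\mu_{n-1}$ | $\mu_n+2\Delta$ | $\mu_n$ | pooling rules |

Since $\Delta\le1/3$, we have $a\in[0,1]$ and $b\in[1/3,8/9]$. In the first case the payoff vector has marginal law $\nu$ in $E_1$ as well.

**Lemma 3.3.** *In $E_0$ a test has per-round regret $g$ and every other rule has regret $0$. In $E_1$ these values are exchanged. The KL divergence from one round's observation in $E_0$ to that in $E_1$ is at most $54g^2$ for a test, and is $0$ otherwise.*

*Proof.* Rules differ only on short windows. There, the mean of item $n$ minus that of item $n-1$ is $\pm\Delta$, with opposite signs in the two environments. This gives the regrets.

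In the first case, a pooling rule always observes item $n$, with mean $\varepsilon a+(1-\varepsilon)b=\mu_n$. Its divergence is therefore $0$. By Fact A.1, a separating rule has divergence
$$(1-\varepsilon)\,\mathrm{kl}(\mu_n,b)\le\frac{4g^2}{1-\varepsilon}\cdot\frac{81}{8}\le54g^2.$$

In the second case, a separating rule observes item $n$ only on long windows, where nothing has changed. A pooling rule observes it with mean $\mu_n+2g\in[1/3,2/3]$, so its divergence is at most $18g^2$. ∎

### 3.3 Regret Analysis

*Proof of Theorem 3.1.* Choose $\varepsilon$ so that $g=\min\{\Delta/4,\,1/(432B)\}$. Let $N$ be the number of tests, and let $\mathbb P_0,\mathbb P_1$ be the laws of the platform's rules and observations in $E_0,E_1$. The hypothesis gives $g\,\mathbb E_0N\le B$. By the chain rule and Lemma 3.3,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le54g^2\,\mathbb E_0N\le54gB\le1/8.$$
Pinsker's inequality yields $\mathbb E_1N\le\mathbb E_0N+T/4$. Hence the regret in $E_1$ is
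$$g(T-\mathbb E_1N)\ge\tfrac34gT-B.$$
The two environments share their window distribution, so disclosing it changes nothing. ∎

*Proof of Theorem 3.2.* Use the same construction with $\varepsilon_t=1/(4\log^2(et))$ and $g_t=\varepsilon_t\Delta$ in round $t$. Choose $C$ so that the regret in $E_0$ is at most $C\log(eT)$ for all $T$.

The rounds with $2^k\le\log(et)<2^{k+1}$ have $g_t\le\Delta4^{-k-1}$, and their total regret in $E_0$ is at most $C2^{k+1}$. So at every horizon,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le54\sum_{k\ge0}\Delta4^{-k-1}C2^{k+1}\le18C.$$

Let $G=\sum_{t\le T}g_t\ge\Delta T/(4\log^2(eT))$, and let $Y$ be the same sum restricted to tests. Markov's inequality gives $\mathbb P_0(Y\ge G/2)\le2C\log(eT)/G\to0$. By the Bretagnolle–Huber inequality, $\mathbb P_1(Y<G/2)\ge\frac12e^{-18C}-o(1)$. The regret in $E_1$ is $\mathbb E_1[G-Y]=\Omega(G)$. ∎

**Gaussian payoffs.** Both theorems also hold for ANP's unit-variance Gaussians when $0<\Delta\le1/3$. To shift the mean of item $n$ by $x$, multiply its density by $1+x\sqrt{\pi/2}\,\mathrm{sign}(r-\mu_n)$. This family is affine in $x$. The divergence from the Gaussian to the shifted law is $-\frac12\log(1-\pi x^2/2)\le2x^2$ for $|x|\le1/2$. Lemma 3.3 follows as before.

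## 4 Adversarial Payoffs and Adversarial Windows

### 4.1 The Upper Bound

#### 4.1.1 The Algorithm

Put $K=8n\log(en)$. Algorithm 1 combines a *base* algorithm $\mathcal B$ with a procedure Challenger$(\gamma)$, which is designed to play in a random $\gamma$ fraction of rounds. The variable $L$ estimates the base's lead over the challenger in the current epoch. The base is never restarted. Each of the two receives feedback only from the rounds it plays.

> **Algorithm 1.** Input: base $\mathcal B$, horizon $T$, target $R$. Execution stops after round $T$.
>
> 1. Set the scale $A\leftarrow R$.
> 2. While $A\ge160K\sqrt T$, run an epoch:
>    - Set $\gamma\leftarrow256K^2T/A^2$ and $L\leftarrow0$. Start a fresh Challenger$(\gamma)$.
>    - While $-A/4<L<A$, play a round. With probability $1-\gamma$, let $\mathcal B$ play and add $r^t_{y^t}/(1-\gamma)$ to $L$. Otherwise let the challenger play and subtract $r^t_{y^t}/\gamma$ from $L$.
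>    - If $L\ge A$, double $A$. Otherwise halve $A$.
> 3. Play all remaining rounds with a fresh Challenger$(1)$.

**Theorem 4.1.** *Let $160K\sqrt T\le R\le T$, and let $\mathcal A$ be Algorithm 1 with any base $\mathcal B$. Then $\mathrm{Adv}_T(\mathcal A)\le R$, and for every $\nu$,*
$$\mathrm{Sto}_T(\mathcal A,\nu)\le3\,\mathrm{Sto}_T(\mathcal B,\nu)+\frac{2048K^2T}{R}.$$

The base can be ANP's algorithm. To keep the paper self-contained, Lemma A.3 supplies a simple base with regret $O(n+H(\mu)\log(nT))$. Taking $R=T/B(T)$ and comparing with Theorem 3.1 gives the exact order of the trade-off.

**Corollary 4.2.** *Fix $n\ge2$, and let $B(T)$ be $\Omega(\log T)$ and $o(\sqrt T)$. Among algorithms with $\mathrm{Sto}_T(\mathcal A,\nu)=O_\nu(B(T))$ for every $\nu$, the optimal order of both $\mathrm{Cor}_T$ and $\mathrm{Adv}_T$ is $\Theta(T/B(T))$.*

#### 4.1.2 Regret Analysis

Write $\mathbb E_t$ for expectation given everything before round $t$, including internal states. Let $v_t(f)=\mathbb E_t\,r^t_{f(w^t)}$. Let $b_t$ and $c_t$ be the conditional expected payoffs of the base and the challenger if they are called in round $t$. The following guarantee is proved in Appendix B.

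**Lemma 4.3.** *For each $\gamma\in(0,1]$ there is a polynomial-time procedure Challenger$(\gamma)$ with the following property. Suppose it is called in each round with probability $\gamma$, independently of the past and of $(w^t,r^t)$. Then in any environment, for every $f\in\mathcal F$ and stopping time $\tau\le T$,*
$$\mathbb E\sum_{t\le\tau}\big(v_t(f)-c_t\big)\le K\sqrt{T/\gamma}.$$

*Proof of Theorem 4.1.* We analyze one epoch at scale $A$, conditionally on its start. Sums run over its rounds, and $L$ denotes the final value of the estimate. The parameters satisfy
$$\gamma\le1/100,\qquad K\sqrt{T/\gamma}=A/16.$$

Each increment of $L$ lies in $[-1/\gamma,2]$. It has conditional mean $b_t-c_t$ and conditional second moment at most $2/\gamma$. A doubling requires $A\le L\le2T$, so every scale is at most $4T$. This implies $1/\gamma\le A/16$. Therefore, even in an epoch cut off by the horizon,
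$$-5A/16\le L\le2A.\tag{1}$$
The variable $M=L-\sum(b_t-c_t)$ is a stopped martingale, so
$$\mathbb EM=0,\qquad\mathbb EM^2\le2T/\gamma=A^2/(128K^2).\tag{2}$$
The epoch's expected regret against $f$ is $\mathbb E\rho$, where
$$\rho=\sum\big(v_t(f)-(1-\gamma)b_t-\gamma c_t\big).$$

*Adversarial environments.* Write $\rho=\sum(v_t(f)-c_t)-(1-\gamma)\sum(b_t-c_t)$. Lemma 4.3 and (2) give
$$\mathbb E\rho\le\mathbb E\big[A/16-(1-\gamma)L\big].$$
If the epoch ends in a doubling, the bracket is at most $A/16-0.99A\le-3A/4$. In every case it is at most $3A/8$, by (1).

Define a potential equal to $3A/4$ while rounds remain and to $0$ afterwards. Whether the scale doubles, the scale halves or the horizon ends, the bracket is at most the decrease in potential. Step 3 can begin only at a scale $A\ge80K\sqrt T$, so its regret, at most $K\sqrt T$, is covered by the remaining potential. Summing over epochs bounds the regret by $3R/4$.

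*Stochastic environments.* Take $f=f^*$. Put $\delta_t=v_t(f^*)-b_t\ge0$ and $S=\sum\delta_t$. Then $\rho=S+\gamma\sum(b_t-c_t)$, so (1) and (2) give
$$\mathbb E\rho\le\mathbb ES+2\gamma A.\tag{3}$$

Since $c_t\le v_t(f^*)$, we have $L\ge M-S$. A halving thus requires $M\le-A/8$ or $S\ge A/8$. By Chebyshev's and Markov's inequalities,
$$\mathbb P(\text{halving})\le\tfrac18+8\,\mathbb ES/A.$$

Now use the potential $V=8\gamma A=2048K^2T/A$, again set to $0$ at the horizon. Its value $V'$ after the epoch is at most $2V$ after a halving and at most $V/2$ otherwise. Hence
$$\mathbb EV'\le\tfrac12V+\tfrac32V\,\mathbb P(\text{halving})\le\tfrac{11}{16}V+96\gamma\,\mathbb ES.$$
Adding (3), with $2\gamma A=V/4$ and $96\gamma\le1$, we obtain
$$\mathbb E\rho+\mathbb EV'\le V+2\,\mathbb ES.$$
If Step 3 begins, then $V>12K\sqrt T$, which covers its regret. The total regret is therefore at most $2048K^2T/R+2\,\mathbb E\sum\delta_t$, where the sum now runs over all epochs.

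It remains to bound this sum. The rounds played by $\mathcal B$ form a stochastic environment with law $\nu$ and randomized adaptive windows. Pad them to $T$ rounds, which can only increase the regret of $\mathcal B$. In every round of an epoch, $\mathcal B$ plays with probability at least $0.99$. Thus $0.99\,\mathbb E\sum\delta_t\le\mathrm{Sto}_T(\mathcal B,\nu)$, and the claim follows. ∎

### 4.2 The Lower Bound

We now show that the quadratic dependence on $n$ is needed. Let $n\ge3$ and $m=\lfloor(n+1)/4\rfloor$. Let $\nu_\Delta$ be the Bernoulli product law with $\mu_n=1/2+\Delta$ and all other means $1/2$. Let $E_\Delta$ be the stochastic environment with this law and with i.i.d. windows uniform on $[m]$.

**Theorem 4.4.** *Let $0<\Delta\le1/24$. If $\mathcal A$ has regret at most $m^2/(1152\Delta)$ in $E_\Delta$, then $\mathrm{Adv}_T(\mathcal A)\ge\Delta T$. This holds even if the windows are revealed.*

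*Proof.* A *cell* is a pair $c=(w,j)$ with $w\in[m]$ and $0\le j<m$. It owns the items
$$a_c^{+}=2(w+j),\qquad a_c^{-}=2(w+j)-1,$$
both of which lie in $[w,n-1]$. Cells with the same window own disjoint pairs. Given a sign $\sigma_c\in\{\pm1\}$ for each cell, define $f_{\sigma,j}(w)=a_c^{\sigma_c}$ for $c=(w,j)$, and $f_{\sigma,j}(w)=n$ for $w>m$. Each $f_{\sigma,j}$ belongs to $\mathcal F$.

*The adversary.* Let $\theta=12\Delta\le1/2$. The environment $E^\sigma$ keeps a number $z_c$ for each cell, initially $0$. A cell is *active* while $|z_c|<1/2$.

In each round the environment draws $w$ uniformly from $[m]$. For every cell $c=(w,j)$ it independently draws a sign $X_c$. If $c$ is inactive the sign is fair, and otherwise
$$\mathbb P(X_c=x)=\frac{1+\sigma_c(z_c+\theta x)}{2(1+\sigma_cz_c)}.\tag{4}$$
Item $a_c^{X_c}$ pays $1$ and the other item of $c$ pays $0$. The remaining items pay as in $\nu_\Delta$. If the selected item belongs to an active cell $c=(w,j)$, then $z_c$ is replaced by $z_c+\theta X_c$. Always $|z_c|<1$.

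*The observations have their stochastic law.* Draw $\sigma$ uniformly, and consider the transcript of rules, windows and observed payoffs. It determines every $z_c$. We claim that, given the transcript, the signs $\sigma_c$ are independent with means $z_c$.

This is true initially. A round whose selected item lies in no active cell of the current window gives no information on $\sigma$. Otherwise the payoff reveals $X_c$ for one cell $c$, and by (4),
$$\mathbb P(\sigma_c=s,\ X_c=x\mid\text{past transcript})=\frac12\cdot\frac{1+s(z_c+\theta x)}2.$$
So $X_c$ is conditionally fair, the new mean of $\sigma_c$ is $z_c+\theta X_c$, and the other signs are unaffected. This proves the claim. It also shows that the transcript has the same law as in $E_\Delta$. In particular, the algorithm earns at most $(1/2+\Delta)T$ in expectation.

*Most cells stay active.* Let $B$ be the regret in $E_\Delta$. The expected number of selections of items other than $n$ is $B/\Delta$. Each $z_c$ is a martingale with steps $0$ or $\pm\theta$, and each such selection moves at most one of them. Hence, at every time,
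$$\mathbb E\sum_cz_c^2\le\theta^2B/\Delta=144\Delta B.$$
The expected number of inactive cells is thus at most $576\Delta B\le m^2/2$.

*The comparator.* In an active cell, (4) gives
$$\mathbb P(X_c=\sigma_c)=\frac12+\frac{\theta}{2(1+\sigma_cz_c)}\ge\frac12+4\Delta.$$
In an inactive cell this probability is $1/2$. Averaged over $\sigma$ and a uniform $j$, the rule $f_{\sigma,j}$ therefore earns at least $1/2+2\Delta$ per round. So for some fixed $(\sigma,j)$, the regret against $f_{\sigma,j}$ in $E^\sigma$ is at least $\Delta T$. ∎

**Corollary 4.5.** *Let $n\ge3$ and $160K\sqrt T\le R\le T/48$. Among algorithms with $\mathrm{Adv}_T(\mathcal A)\le R$, the optimal value of $\sup_\nu\mathrm{Sto}_T(\mathcal A,\nu)$ is*
$$\Omega\Big(\sqrt{nT}+\frac{n^2T}{R}\Big)\quad\text{and}\quad O\Big(\sqrt{nT\log T}+\frac{n^2T\log^2n}{R}\Big).$$

*Proof.* The upper bound is Theorem 4.1 with Lemma A.3. For the lower bound, apply Theorem 4.4 with $\Delta=2R/T$. The term $\sqrt{nT}$ is the lower bound for $n$-armed Bernoulli bandits with $T\ge n$ [Auer et al., 2002], which is the case $w^t\equiv1$. ∎

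The environment $E_\Delta$ is also a mixture of instances of ANP's setting 2. Taking $\Delta$ of order $\min\{1,n^{3/2}/\sqrt T\}$ gives the consequence stated in (c) of the introduction.

## 5 Revealed Attention Windows

Suppose now that the platform observes $w^t$ at the end of round $t$. Rare windows still make the gaps between rules arbitrarily small. Nevertheless, the obstruction of Section 3 disappears.

### 5.1 The Algorithm

Let $\mathcal P$ be the convex hull of the arrays $(\mathbb I[f(w)=i])_{i\ge w}$ over $f\in\mathcal F$. ANP's Theorem 4.1 describes $\mathcal P$ by polynomially many inequalities and efficiently writes each of its points as a mixture of rules.

For a probability vector $p$, let $\phi(p)=2(\sum_i\sqrt{p_i}-1)$. Let $N_t(w)$ be one plus the number of rounds before $t$ with window $w$. Define
$$\Psi_t(P)=-\sum_w2\sqrt{N_t(w)}\,\phi(P_{\cdot,w}).$$
In round $t$, compute the minimizer $P^t$ of $\langle P,\sum_{s<t}\hat\ell^s\rangle+\Psi_t(P)$ over $\mathcal P$, and play a random rule with mean $P^t$. The estimate $\hat\ell^t$ equals $(1-r^t_{y^t})/P^t_{y^t,w^t}$ in entry $(y^t,w^t)$ and is zero elsewhere.

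**Theorem 5.1.** *With revealed windows, this algorithm has $\mathrm{Adv}_T\le24n\sqrt T$. If for every $w$ the maximizer of $\mu_i$ over $i\ge w$ is unique, it also has*
$$\mathrm{Sto}_T\le100\,nH(\mu)\log(eT)+8n^{3/2}.$$

The law $\nu_\Delta$ has $H(\mu)=(n-1)/\Delta$. Theorem 4.4 thus shows that stochastic regret $\Omega(nH(\mu))$ is unavoidable on it whenever $\mathrm{Adv}_T<\Delta T$.

### 5.2 Regret Analysis

*Proof of Theorem 5.1.* Fix $f\in\mathcal F$ and apply Fact A.2. The regularizers vanish at $f$, and $-\Psi_1\le4n^{3/2}$.

Consider round $t$. Let $p$ and $p'$ be column $w^t$ of $P^t$ and $P^{t+1}$, and let $\hat\ell$ be that column of $\hat\ell^t$. Write
$$N=N_t(w^t),\qquad\ell=1-r^t_{y^t},\qquad\kappa=2\sqrt{N+1}-2\sqrt N\le1/\sqrt N.$$
After we discard the nonnegative Bregman terms of the other columns, the round contributes at most
$$\langle p-p',\hat\ell\rangle+\kappa\phi(p')-2\sqrt N\sum_i\frac{s_i^2}{\sqrt{p_i}},\qquad s_i=\sqrt{p_i'}-\sqrt{p_i}.$$

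Concavity gives $\phi(p')\le\phi(p)+\sum_i(p_i'-p_i)/\sqrt{p_i}$. Put $z_i=\hat\ell_i-\ell-\kappa(p_i^{-1/2}-1)$, and note that $\sqrt{p_i}\,z_i\ge-1$. Since $p-p'$ sums to zero, the contribution is at most
$$\kappa\phi(p)+\sum_i\Big[-2\sqrt{p_i}\,z_is_i-\Big(z_i+\frac{2\sqrt N}{\sqrt{p_i}}\Big)s_i^2\Big]\le\kappa\phi(p)+\frac1{\sqrt N}\sum_ip_i^{3/2}z_i^2,$$
where we maximized over each $s_i$.

Given the past and $w^t$, the item $y^t$ has law $p$. Hence
$$\mathbb Ez_i^2\le\frac{2(1-p_i)}{p_i}+\frac{2(1-\sqrt{p_i})^2}{p_i}\le\frac{4(1-p_i)}{p_i}.$$
Both $\phi(p)$ and $\sum_i\sqrt{p_i}(1-p_i)$ are at most $2\sum_{i\ne f(w^t)}\sqrt{p_i}$. The estimates are unbiased, so the regret against $f$ is at most
$$4n^{3/2}+10\,\mathbb E\sum_t\sum_{i\ne f(w^t)}\sqrt{\frac{P^t_{i,w^t}}{N_t(w^t)}}.\tag{5}$$

We have $\sum_i\sqrt{p_i}\le\sqrt n$ and $\sum_tN_t(w^t)^{-1/2}\le2\sqrt{nT}$. So (5) is at most $24n\sqrt T$ when $T\ge n$. For $T<n$ the adversarial bound is trivial.

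In a stochastic environment take $f=f^*$. For $i\ge w$ with $i\ne f^*(w)$, let $d_{i,w}=\mu_{f^*(w)}-\mu_i\ge\Delta_i$. The regret equals $\mathbb E\sum_t\sum_{i\ne f^*(w^t)}d_{i,w^t}P^t_{i,w^t}$. Applying $10\sqrt{p/N}\le dp/2+50/(dN)$ to each term of (5) gives
$$\text{regret}\le4n^{3/2}+\tfrac12\,\text{regret}+50\,nH(\mu)\log(eT).$$
Rearranging completes the proof. ∎

## 6 Conclusion

Logarithmic regret for limited-attention users relies on an independence assumption that the platform cannot afford to test. For fixed $n$, stochastic regret $B$ is compatible with worst-case regret of order $T/B$ and no less. Recording how far each user looked removes this conflict.

Two questions remain. Our $n^2$ lower bound uses an adaptive adversary, and we do not know the optimal dependence on $n$ for correlated environments. Also, Algorithm 1 extends guarantees for ANP's first setting, and we have not shown a matching upper bound for their second.

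## A Technical Facts and Lemmas

**Fact A.1.** The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. For laws $P,Q$ and an event $E$, the Pinsker and Bretagnolle–Huber inequalities state that
$$|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2},\qquad P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.$$
The divergence between an algorithm's transcripts in two environments is the sum of the per-round conditional divergences, in expectation under the first. See Lattimore and Szepesvári [2020, Chapters 14–15].

**Fact A.2 (follow the regularized leader).** Let $x^t$ minimize $F_t(x)=\langle x,\sum_{s<t}\hat\ell^s\rangle+\Psi_t(x)$ over a convex set. Suppose $\Psi_t$ is convex and differentiable at $x^t$, with Bregman divergence $D_t$. Then for every feasible $u$ and every $\tau$,
$$\sum_{t\le\tau}\langle x^t-u,\hat\ell^t\rangle\le\Psi_{\tau+1}(u)-\Psi_1(x^1)+\sum_{t\le\tau}\Big[\langle x^t-x^{t+1},\hat\ell^t\rangle-D_t(x^{t+1},x^t)+(\Psi_t-\Psi_{t+1})(x^{t+1})\Big].$$

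This follows by telescoping, using $F_t(x^{t+1})-F_t(x^t)\ge D_t(x^{t+1},x^t)$ and $F_{\tau+1}(x^{\tau+1})\le F_{\tau+1}(u)$. In both applications, each coordinate is positive somewhere on the feasible set and the regularizer has slope $-\infty$ at zero. All coordinates of $x^t$ are therefore positive, which gives differentiability.

The next lemma is the standard analysis of upper confidence bounds for sleeping bandits [Kleinberg et al., 2010].

**Lemma A.3.** *Let $\Lambda=\log(2nT)$. There is an efficient algorithm $\mathcal B$ such that, for all $\nu$,*
$$\mathrm{Sto}_T(\mathcal B,\nu)\le n+1+\min\{8H(\mu)\Lambda,\ 4\sqrt{nT\Lambda}\}.$$

*Proof.* Give an item with $N$ samples the index $\hat\mu_i+\sqrt{\Lambda/N}$, or $\infty$ if $N=0$. Map each window $w$ to the largest maximizer of the index over $i\ge w$. This map is a rule.

By Hoeffding's inequality, with probability at least $1-1/T$ all empirical means stay within $\sqrt{\Lambda/N}$ of the truth. On that event, selecting an item $j$ with $N\ge1$ samples costs at most $2\sqrt{\Lambda/N}$. Summing gives $4\sqrt{nT\Lambda}$. A positive cost is at least $\Delta_j$, which forces $N\le4\Lambda/\Delta_j^2$, so item $j$ costs at most $8\Lambda/\Delta_j$ in total. First selections and the failure event add at most $n+1$. ∎

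## B Proof of Lemma 4.3

Put $\eta=\sqrt{\gamma/T}$ and $\alpha=n/\sqrt{\gamma T}$. If $\alpha>1/2$, then $K\sqrt{T/\gamma}>T$ and any procedure works. Assume $\alpha\le1/2$.

**The representation.** Let $\mathcal E$ be the set of pairs $(i,I)$ such that $I=f^{-1}(i)\ne\emptyset$ for some rule $f$. Each such $I$ is an interval in $[i]$, and it is a suffix when $i=n$. In particular $|\mathcal E|\le n^3$.

Let $x^f\in\{0,1\}^{\mathcal E}$ indicate the pairs of $f$, and let $\mathcal Q$ be the convex hull of these vectors. With $\ell^t_{i,I}=(1-r^t_i)\,\mathbb I[w^t\in I]$, we have $\langle x^f,\ell^t\rangle=1-r^t_{f(w^t)}$.

Consider the graph with nodes $(i,a)$ for $0\le a\le i\le n$, and arcs $(i-1,a)\to(i,b)$ for $a\le b$. Such an arc assigns the windows $(a,b]$ to item $i$. Rules correspond to paths from $(0,0)$ to $(n,n)$, so $\mathcal Q$ is a projection of the unit-flow polytope. Convex minimization over $\mathcal Q$ (to any desired precision) and sampling a rule with a given mean thus take polynomial time.

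**The procedure.** Define
$$\Psi(x)=\sum_{(i,I)\in\mathcal E}|I|\,x_{i,I}\log x_{i,I}=\sum_{w=1}^n\ \sum_{(i,I):\,w\in I}x_{i,I}\log x_{i,I}.$$
On $\mathcal Q$, each inner sum is the negative entropy of a probability vector. Hence $-3n\log n\le\Psi\le0$.

Let $x^t$ minimize $\langle x,\sum_{s<t}\hat\ell^s\rangle+\Psi(x)/\eta$ over $\mathcal Q$. Let $\bar x$ be the average of $x^f$ over the $n$ shift rules $w\mapsto\min\{w+s,n\}$, $0\le s<n$. When called, the challenger plays a random rule with mean $p=(1-\alpha)x^t+\alpha\bar x$.

Writing $\mathbf 1_I\in\mathbb R^i$ for the indicator of $I$, set
$$\Sigma_i=\sum_Ip_{i,I}\,\frac{\mathbf 1_I\mathbf 1_I^\top}{|I|}.$$
Suppose the challenger is called and item $i=y^t$ is selected. With $J=(f^t)^{-1}(i)$, set
$$\hat\ell^t_{i,I}=\frac{1-r^t_i}{\gamma}\cdot\frac{\mathbf 1_I^\top\Sigma_i^{-1}\mathbf 1_J}{|J|}\qquad\text{for all }(i,I)\in\mathcal E.$$
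The entries of other items are zero. If the challenger is not called, $\hat\ell^t=0$.

**The estimates are bounded.** For $i<n$, the shift rules assign each singleton of $[i]$ to item $i$, so $\Sigma_i\succeq(\alpha/n)\mathrm{Id}$. For $i=n$, they assign every suffix. The suffixes span $\mathbb R^n$, and $\Sigma_n\succeq(\alpha/n)\mathbf 1_I\mathbf 1_I^\top/|I|$ for each of them.

In both cases $\Sigma_i$ is invertible and $\mathbf 1_I^\top\Sigma_i^{-1}\mathbf 1_I\le n|I|/\alpha$ for $(i,I)\in\mathcal E$. By Cauchy–Schwarz,
$$\eta\,|\hat\ell^t_{i,I}|/|I|\le\eta n/(\alpha\gamma)=1.\tag{6}$$

**The estimates are unbiased.** Condition on the past and on $(w^t,r^t)=(w,r)$. The challenger is called and observes the pair $(i,J)$ with probability $\gamma p_{i,J}\mathbb I[w\in J]$. For $w\le i$, this gives
$$\mathbb E\hat\ell^t_{i,I}=(1-r_i)\,\mathbf 1_I^\top\Sigma_i^{-1}\Sigma_i\mathbf 1_{\{w\}}=\ell^t_{i,I}.$$
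For $w>i$, both the estimate and the loss vanish.

**The second moment.** Let $\lambda_{i,J}=p_{i,J}\mathbf 1_J^\top\Sigma_i^{-1}\mathbf 1_J/|J|$. We have $\sum_Ip_{i,I}(\mathbf 1_I^\top v)^2/|I|=v^\top\Sigma_iv$ for every $v$. Under the same conditioning, it follows that
$$\mathbb E\sum_{(i,I)}\frac{p_{i,I}(\hat\ell^t_{i,I})^2}{|I|}\le\frac1\gamma\sum_i\sum_{J\ni w}\frac{\lambda_{i,J}}{|J|}.\tag{7}$$

Fix $i$ and $k$. Let $\Sigma'\preceq\Sigma_i$ be the part of $\Sigma_i$ coming from intervals that contain $w$ and have length at most $k$. These intervals cover at most $2k-1$ coordinates, so
$$\sum_{J\ni w,\ |J|\le k}\lambda_{i,J}=\mathrm{tr}(\Sigma_i^{-1}\Sigma')\le\mathrm{rank}\,\Sigma'\le2k.$$
Using $\frac1{|J|}=\frac1n+\sum_{k=|J|}^{n-1}\frac1{k(k+1)}$, we obtain
$$\sum_{J\ni w}\frac{\lambda_{i,J}}{|J|}\le2+\sum_{k=1}^{n-1}\frac2{k+1}\le2\log(en).$$
Hence (7) is at most $2n\log(en)/\gamma$.

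**The regret.** Apply Fact A.2 with the constant regularizer $\Psi/\eta$. Maximize the bracket for round $t$ over all $x^{t+1}\ge0$, one coordinate at a time. With $z=\eta\hat\ell^t_{i,I}/|I|$, coordinate $(i,I)$ contributes at most
$$\frac{|I|\,x^t_{i,I}}{\eta}\,(e^{-z}-1+z)\le\frac{\eta\,x^t_{i,I}(\hat\ell^t_{i,I})^2}{|I|},$$
because $|z|\le1$ by (6).

We have $x^t\le2p$, mixing with $\bar x$ costs at most $\alpha$ per round, and the event $\{t\le\tau\}$ is determined before round $t$. Taking expectations gives
$$\mathbb E\sum_{t\le\tau}\big(v_t(f)-c_t\big)\le\frac{3n\log n}{\eta}+\frac{4\eta Tn\log(en)}{\gamma}+\alpha T\le8n\log(en)\sqrt{T/\gamma}.$$
This is the claimed bound. ∎
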